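# Minimax entropy estimators for spike trains with p-summable canonical correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately the entropy rate of a stationary binary process, such as a binned spike train, can be estimated from $n$ samples when its memory length is not bounded. We measure memory by the nonlinear canonical correlations $\sigma_i$ between past and future. For processes with $\sum_i\sigma_i^p\le M$ that satisfy Ibragimov's mixing condition with a fixed bound, the minimax mean absolute error has three regimes:

1. For $p<2$ it is $n^{-\min\{1/2,\,(2-p)/(2+3p)\}}$, up to logarithmic factors. A single estimator attains all these rates and is consistent for every stationary ergodic binary process. It is computable, but not efficient.
2. For $p=2$ it is asymptotically equal to $\log M/(2\log n)$.
3. For $p>2$ and large enough bounds it does not tend to zero. Its limiting values approach $1/2-1/p$ bits as the two bounds are relaxed.

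Under the same mixing condition we also find the exact asymptotic error when the past carries at most $Bk^\beta$ bits about the next $k$ symbols, $0\le\beta<1$. Thus the $1/\log n$ convergence reported for Lempel-Ziv estimators cannot be improved in the worst case at $p=2$, and it can be improved to a power of $n$ for every $p<2$.

## 1 Introduction

The information content of a spike train is usually measured by its entropy rate. The standard estimate is the plug-in, which computes the empirical entropy of short words, often followed by an extrapolation in the word length [20]. Because it ignores longer dependence, Gao, Kontoyiannis and Bienenstock [7][8] turned to estimators based on Lempel-Ziv match lengths [25][15] and on context-tree weighting (CTW) [23]. These are consistent without any bound on the memory. The difficulty identified in [7] is slow convergence: the match-length estimators have bias of order $1/\log n$. It is natural to ask whether the estimators are at fault, or whether long memory itself imposes this rate.

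Some assumption is needed for the question to have an answer; for instance, there is no universal redundancy rate for ergodic sources [19]. Rates for entropy estimation or universal coding are known for particular families, including Markov chains [10], Gibbs measures with Hölder potentials [5], and finite-state hidden Markov and renewal processes [9]. Bounded information between past and future gives an $O(1/k)$ approximation by windows of length $k$, a fact exploited for prediction in [18]. The minimax problem for general stationary processes is described as largely open in [14].

Here we answer the question in terms of the canonical correlations between past and future. These count how many features of the past matter for the future, regardless of how old the features are. Square summability is the dividing line. On it, we compute the minimax error with its exact constant, and a corrected plug-in with word length about $\log n$ attains it. For $p$-summable correlations with $p<2$, a new estimator converges polynomially, with the optimal exponent. For $p>2$, a positive error can remain however long the recording is.

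Several ingredients come from earlier work. The new estimator uses observable operators [13]. The stability bounds for these in [11][6] depend on a smallest nonzero singular value, whereas ours does not. We combine the operators with a dyadic weighting in time, as in [21]. The threshold $p=2$ parallels the Rényi entropy threshold for approximating quantum states by matrix products [22][17]. The lower bounds use moment matching [16][14][24] and random Cayley graphs [1].

## 2 The Methods

### 2.1 The Estimators

Let $(X_t)_{t\in\mathbb Z}$ be a stationary process with values in $\{0,1\}$, law $P$ and entropy rate $H$. Write $X_i^j=(X_i,\ldots,X_j)$. Let $P(w)$ be the probability of a word $w$, let $P_k$ be the law of $X_1^k$, and let $H_k$ be its entropy. The symbol $\log$ denotes the base-2 logarithm. For a matrix or operator, $\|\cdot\|_p$ is the $\ell^p$ (quasi-)norm of the singular values. For a vector, $\|\cdot\|$ is the Euclidean norm.

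Let $\Gamma:L^2(X_1^\infty)\to L^2(X_{-\infty}^0)$ be conditional expectation. Its singular values $1=\sigma_1\ge\sigma_2\ge\cdots$ are the *canonical correlations*, and the first belongs to the constants. Put

$$S_p=\sum_i\sigma_i^p,\qquad \tau_r=\Big(\sum_{i>r}\sigma_i^2\Big)^{1/2},$$

with $S_p=\infty$ if $\Gamma$ is not compact. Let $\rho(t)$ be the maximal correlation between functions of $X_{-\infty}^0$ and of $X_t^\infty$. We use Ibragimov's *Mixing Condition* [12]:

$$\sum_{j\ge0}\rho(2^j)\le T.\tag{MC}$$

It allows decay as slow as $(\log t)^{-2}$. Some such condition is needed: a source that switches very rarely between silence and coin tossing has $S_p\le2$, yet a sample typically shows only one regime.

Let $\mathcal C_p(M,T)$ be the class of processes with (MC) and $S_p\le M$. Let $\mathcal I_\beta(B,T)$ be the class with (MC) whose *predictive information* [3] satisfies

$$I(X_{-\infty}^0;X_1^k)=H_k-kH\le Bk^\beta\quad\text{for all }k\ge1.$$

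The minimax error over a class $\mathcal C$ is

$$R_n(\mathcal C)=\inf_{\psi}\sup_{P\in\mathcal C}E|\psi(X_1^n)-H|.$$

Our first estimator applies to a class on which $H_k-kH\le e_k$, for known numbers $e_k$. Let $\hat P_k$ be the empirical law of the overlapping $k$-words, and set

$$H_n^\circ=\frac{H(\hat P_k)-e_k/2}{k},\qquad k=\lfloor\log n-6\log\log n\rfloor.\tag{1}$$

The second estimator needs no knowledge of the class. For $r\ge1$ and $k=2^s$, $s\ge0$, a *model of size* $(r,k)$ is a triple $\theta=(F,F_0,F_1)$ of $r\times r$ matrices with entries in $[-1,1]\cap(rk)^{-1}\mathbb Z$. A *certificate* for $\theta$ is a family of vectors $c(w)\in\mathbb R^r$, $|w|\le k$, with $c(\emptyset)=(1,0,\ldots,0)^\top$, such that:

(a) For each $j\le k$, the first coordinates $q(w)=c(w)_1$ form a probability distribution on $\{0,1\}^j$.

(b) For each $j\le k$ and every $r\times r$ matrix $A$, $\ \sum_{|w|=j}\|Ac(w)\|\le\|A\|_2$.

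(c) For each $j<k$ and $x\in\{0,1\}$, $\ \sum_{|w|=j}\|F_xc(w)-Fc(xw)\|\le4/k$.

If a certificate exists, fix one. On words of dyadic length at most $k$, define $V(0)=V(1)=1/2$ and

$$V(w)=\tfrac12q(w)+\tfrac12V(w')V(w''),\tag{2}$$

where $w',w''$ are the halves of $w$. Let $Q_\theta$ be the law of a concatenation of independent $k$-words with distribution $V$. If no certificate exists, let $Q_\theta$ be fair coin tossing.

Let $Q_{\rm ctw}$ be the CTW measure of unbounded depth. By [23], $-n^{-1}\log Q_{\rm ctw}(X_1^n)\to H$ almost surely for every stationary ergodic binary process. Define

$$Q=\frac12Q_{\rm ctw}+\frac12\sum_{r\ge1,\,s\ge0}\ \sum_{\theta\text{ of size }(r,2^s)}\frac{(2^{s+1}r+1)^{-3r^2}}{r(r+1)(s+1)(s+2)}\,Q_\theta,\qquad H_n^*=-\frac1n\log Q(X_1^n).\tag{3}$$

Conditions (a)–(c) are first-order statements over the reals. By Tarski's decision procedure, certificates can therefore be chosen effectively, and $H_n^*$ is computable to any precision.

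**Theorem 1** *Fix $M>1$ and $T>0$.*

*(i) Let $0<p<2$ and $\gamma=\min\{\frac12,\frac{2-p}{2+3p}\}$. There is $C=C(p,M,T)$ such that, for all large $n$,*

$$n^{-\gamma}(\log n)^{-C}\le R_n(\mathcal C_p(M,T))\le Cn^{-\gamma}\log^2n.$$

*For $p<2/5$ the exact order is $n^{-1/2}$.*

*(ii) As $n\to\infty$,*

$$R_n(\mathcal C_2(M,T))\sim\frac{\log M}{2\log n}.$$

*(iii) For $2<p<\infty$ we have $\limsup_nR_n(\mathcal C_p(M,T))\le\frac12-\frac1p$. Conversely, given $\eta>0$, if $M$ and $T$ are large enough in terms of $p$ and $\eta$, then*

$$R_n(\mathcal C_p(M,T))\ge\frac12-\frac1p-\eta\quad\text{for every }n.$$

*(iv) For $B>0$ and $0\le\beta<1$,*

$$R_n(\mathcal I_\beta(B,T))\sim\frac B2(\log n)^{\beta-1}.$$

*The upper bounds are attained by $H_n^*$ in (i), and by $H_n^\circ$ in (ii)–(iv).*

The upper bound in (i) comes from a bound for individual processes. Write $I_n=-\log P(X_1^n)$.

**Theorem 2** *Let $(X_t)$ be a stationary binary process.*

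*(i) If it is ergodic, then $H_n^*\to H$ with probability one.*

*(ii) If $S_2<\infty$, then for $n\ge2$ and an absolute constant $C$,*

$$E|H_n^*-I_n/n|\le C\log^2(nS_2)\,\min_{r\ge1}\{r^2/n+\tau_r\}.$$

*(iii) If $S_2<\infty$ and (MC) holds, then $E|I_n/n-H|\le C_T\log(2S_2)/\sqrt n$.*

We make two remarks before the proofs.

1\. Theorem 2(ii) needs no mixing, no positivity and no bound on the memory length. Consider a neuron with a slowly varying rate, in the spirit of the simulations in [7]. Let $(Y_t)$ be a stationary Gaussian process with autocorrelation $e^{-|t|/t_0}$. Given $Y$, let spikes occur independently with probabilities $f(Y_t)$, where $f$ is an arbitrary unknown measurable function. Then $\Gamma$ factors through conditional expectation from $Y_1$ to $Y_0$, so Mehler's formula gives $\sigma_i\le e^{-(i-1)/t_0}$. For $1\le t_0\le n$ the bound is $O(t_0^2\log^4n/n)$, which is small for time scales up to nearly $\sqrt n$.

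2\. Contexts of logarithmic depth are not enough for Theorem 1(i). Let $X_t=Y_t\oplus Y_{t-1}$, where the $Y_t$ are i.i.d. bits with $E(-1)^{Y_t}=\epsilon$ and $\epsilon^2=1/(4D+4)$. This process lies in $\mathcal C_p(2,1)$ for every $p$. A bit with bias $u$ has entropy between $1-u^2$ and $1-u^2/(2\ln2)$. Also $H(Y_0|X_{1-D}^0)=(D+1)H-H_D\ge(D+1)H-D$. Hence

$$1-H(X_1|X_{1-D}^0)\le2\ln2\cdot\epsilon^2(D+1)(1-H)\le(1-H)/2.$$

So the conditional entropy of order $D$ exceeds $H$ by at least $(1-H)/2\ge1/(12D+12)$.

### 2.2 Bias and Variance

For adjacent words put $\imath(u,v)=\log[P(uv)/(P(u)P(v))]$. The mean of $2^{\imath}$ is the squared Hilbert-Schmidt norm of the compression of $\Gamma$ to functions of these two words. This compression has rank at most $2^{|v|}$, and compression does not increase singular values. Applying Jensen's inequality and letting $|u|\to\infty$, we obtain

$$E2^{\imath}\le S_2,\qquad 0\le H_k-kH\le\log\sum_{i\le2^k}\sigma_i^2.\tag{4}$$

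The variance is controlled by a doubling argument of the kind used in [12].

**Lemma 1** *Assume (MC). Let $\Phi$ be a function on words. Suppose that $\Phi(X_1)$ and all the differences $\Phi(X_1^{i+j})-\Phi(X_1^i)-\Phi(X_{i+1}^{i+j})$ have $L^2$ norm at most $K$. Then the standard deviation $s(n)$ of $\Phi(X_1^n)$ is at most $C_TK\sqrt n$.*

*Proof.* Splitting into letters gives $s(n)\le2Kn$. For $n\ge16$ write $n=2m+g$ with $n^{1/4}\le g<n^{1/4}+2$. Splitting into blocks of lengths $m,g,m$ gives $s(n)\le\sqrt{2(1+\rho(g))}\,s(m)+2K(g+1)$. Therefore

$$\frac{s(n)}{\sqrt n}\le\sqrt{1+\rho(g)}\,\frac{s(m)}{\sqrt m}+CKn^{-1/4}.$$

Iterate until the length is below 16. Each range $[2^j,2^{j+1})$ is visited at most once, and there $g\ge2^{\lfloor j/4\rfloor}$. So the terms $\rho(g)$ sum to at most $4T$, and the additive terms sum to $O(K)$. □

*Proof of the upper bounds in Theorem 1(ii)–(iv).* Apply Lemma 1 to the number of occurrences of a $k$-word $w$, with $K=k\sqrt{P(w)}$. Summing over $w$, the total variation distance $\delta$ between $\hat P_k$ and $P_k$ has mean at most $C_Tk\sqrt{2^k/n}=O(\log^{-2}n)$.

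Let $H_{\rm b}$ be the binary entropy function. Since $|H(\hat P_k)-H_k|\le k\delta+H_{\rm b}(\delta)$, we get $E|H(\hat P_k)-H_k|\to0$ uniformly. The risk of (1) is thus at most $(e_k+o(1))/(2k)$. For (iv) take $e_k=Bk^\beta$. For $p\ge2$, (4) and Hölder's inequality allow $e_k=(1-2/p)k+(2/p)\log M$. □

The next lemma is the main step for $H_n^*$. It holds for *every* certificate, including the one fixed in advance without knowledge of $P$.

**Lemma 2** *If $k=2^s$ and $\tau_r\le1/k$, there is a model of size $(r,k)$ that has a certificate, and every certificate for it satisfies*

$$\sum_{|w|=j}|P(w)-q(w)|\le16j/k,\qquad j\le k.$$

*Proof.* Take orthonormal singular functions $u_i$ of the past and $v_i$ of the future, with $u_1=v_1=1$. Set $u_i=v_i=0$ when $\sigma_i=0$. Let $\Sigma=\operatorname{diag}(\sigma_i)$, and for $|w|=j$ define

$$a(w)_i=E[u_i1\{X_{1-j}^0=w\}],\qquad b(w)_i=E[v_i1\{X_1^j=w\}],$$

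$$G_x(i,l)=E[u_i(X_{-\infty}^0)\,1\{X_1=x\}\,v_l(X_2^\infty)].$$

Then $a(\emptyset)=b(\emptyset)=(1,0,\ldots)^\top$ and $a(w)_1=b(w)_1=P(w)$. Moreover,

$$a(w)^\top G_x=a(wx)^\top\Sigma,\qquad G_xb(w)=\Sigma b(xw).\tag{5}$$

Indeed, the $l$-th entries in the first identity both equal $E[1\{X_{1-j}^1=wx\}v_l(X_2^\infty)]$. The left side is the singular expansion of this quantity at the cut after time 0, and the right side is its expansion at the cut after time 1. The second identity is symmetric.

Orthonormality gives, for vectors $y$ and Hilbert-Schmidt matrices $A$,

$$\sum_{|w|=j}|a(w)^\top y|\le E|u^\top y|\le\|y\|,\qquad\sum_{|w|=j}\|Ab(w)\|\le E\|Av\|\le\|A\|_2.\tag{6}$$

We also have $G_x(i,l)=\sigma_iE[v_i(X_1^\infty)1\{X_1=x\}v_l(X_2^\infty)]$. By Bessel's inequality, row $i$ of $G_x$ has norm at most $\sigma_i$. By symmetry, column $l$ has norm at most $\sigma_l$. Keeping only the upper left $r\times r$ corner therefore changes $G_x$ or $\Sigma$ by at most $\sqrt2\tau_r$ in $\|\cdot\|_2$. Rounding the corner to the grid costs at most $1/(2k)$ more. This gives a model $(F,F_0,F_1)$ which, padded with zeros, satisfies

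$$\|F-\Sigma\|_2\le2/k,\qquad\|F_x-G_x\|_2\le2/k.\tag{7}$$

The first $r$ coordinates of the vectors $b(w)$ form a certificate. Condition (a) is clear and (b) follows from (6). Condition (c) follows from (6) and (7), because by (5),

$$F_xb(w)-Fb(xw)=(F_x-G_x)b(w)-(F-\Sigma)b(xw).$$

Now let $c$ be any certificate, padded with zeros. Condition (b) extends to matrices with infinitely many rows, on replacing $A$ by $(A^\top A)^{1/2}$. For $0\le i\le j$ define

$$q^{(i)}(x_1^j)=a(x_1^i)^\top\,\Sigma\,c(x_{i+1}^j).$$

Then $q^{(0)}=q$ and $q^{(j)}=P$. By (5),

$$q^{(i)}(x_1^j)-q^{(i-1)}(x_1^j)=a(x_1^{i-1})^\top\big[G_{x_i}c(x_{i+1}^j)-\Sigma c(x_i^j)\big].$$

Sum absolute values over $x_1^{i-1}$ using (6), and then over the other letters using (b), (c) and (7). The result is at most

$$\sum_x\sum_{|w|=j-i}\|G_xc(w)-\Sigma c(xw)\|\le2\Big(\frac2k+\frac4k+\frac2k\Big).$$

Summing over $i$ proves the lemma. □

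The approximation may fail on long words. The recursion (2) repairs each failure at logarithmic cost. Below, $D(\cdot\|\cdot)$ is relative entropy.

**Lemma 3** *For the model of Lemma 2, $D(P_k\|V)\le3+32s\,(3+\log(kS_2))$.*

*Proof.* Call a word of length at least 2 *bad* if $q(w)<P(w)/2$. Put $L(w)=\log[P(w)/V(w)]$. If $w$ is not bad, then $L(w)\le2$. If it is bad, then $L(w)\le1+L(w')+L(w'')+\imath(w',w'')$. By induction,

$$L(w)\le2+\sum_{v}\big(3+\imath^+(v',v'')\big),$$

where $v$ runs over the bad blocks in the dyadic subdivision of $w$, including $w$ itself.

By Lemma 2, a block of length $j$ is bad with probability at most $32j/k$. So the expected number of bad blocks in $X_1^k$ is at most $32s$. Finally, $\imath^+\le\log(kS_2)+2^{\imath}/(kS_2)$. There are fewer than $k$ blocks of length at least 2, so by (4) the last terms contribute at most 1 in expectation. □

*Proof of Theorem 2.* (i) Since $Q\ge Q_{\rm ctw}/2$, we have $\limsup H_n^*\le H$. For the converse we use Barron's argument [2]. The event $Q(X_1^n)\ge n^2P(X_1^n)$ has probability at most $n^{-2}$. The Borel-Cantelli lemma and the Shannon-McMillan-Breiman theorem then give $\liminf H_n^*\ge H$.

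(ii) Let $Q_n$ be the marginal of $Q$ on $n$ symbols. Since $E\log^+(Q_n/P_n)\le1$, we have $E|nH_n^*-I_n|\le D(P_n\|Q_n)+2$. The models with $k=1$ give $D(P_n\|Q_n)\le n+2$, so we may assume $r\le n$ and $\tau_r\le1$.

Let $k$ be the largest power of 2 not exceeding $\min\{n,1/\tau_r\}$. Let $\theta$ be the model of Lemma 2, and let $N=\lceil n/k\rceil\le4(1+n\tau_r)$. The relative entropy between $P$ and $Q_\theta$ on $n$ symbols is at most that on $Nk$ symbols. By (4), the latter is

$$ND(P_k\|V)+NH_k-H_{Nk}\le N\big(D(P_k\|V)+\log S_2\big).$$

The weight of $\theta$ in (3) adds $O(r^2\log n)$ bits. Lemma 3 now gives the claim.

(iii) Apply Lemma 1 to $\Phi(w)=-\log P(w)$, whose differences are $-\imath$. Since $E2^{\imath}\le S_2$ and $E2^{-\imath}\le1$, we may take $K=C\log(2S_2)$. Also $|EI_n-nH|\le\log S_2$ by (4). □

*Proof of the upper bound in Theorem 1(i).* Put $\alpha=1/p-1/2$. On the class, $S_2\le M$ and $\sigma_r\le(M/r)^{1/p}$, so $\tau_r\le M^{1/p}r^{-\alpha}$. Take $r=\lceil n^{1/(2+\alpha)}\rceil$ in Theorem 2. The exponent $\alpha/(2+\alpha)$ equals $(2-p)/(2+3p)$, and it exceeds $1/2$ when $p<2/5$. □

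## 3 Entropy of Spike Trains with Hidden Words

We use the usual two-prior argument. Suppose one prior gives probability $1-o(1)$ to members of $\mathcal C$ with $H\le h_0$, and another gives probability $1-o(1)$ to members with $H\ge h_0+\Delta$. If the two mixture laws of $X_1^n$ are within $o(1)$ in total variation, then

$$R_n(\mathcal C)\ge(1-o(1))\Delta/2.\tag{8}$$

To see this, clip the estimator to $[h_0,h_0+\Delta]$. Its means under the two mixtures differ by $o(\Delta)$. If its maximal risk is $R$, each mean lies within $R+o(\Delta)$ of the corresponding endpoint.

### 3.1 The Processes

Fix $\ell,d\ge1$ and a set $\mathcal Z\subset\{0,1\}^\ell$ of *active words*, such that any two occurrences of active words start at least $d$ positions apart. Put $\pi=2^{-\ell}|\mathcal Z|$. For each $z\in\mathcal Z$, let $W_z\ge0$ be a function on $\{0,1\}^d$ with average 1.

The process tosses fair coins, except after an active word $z$. There the next $d$ symbols equal the $d$ symbols preceding $z$, plus (mod 2) a fresh noise vector with law $2^{-d}W_z$.

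To define it formally, let $U$ be fair coin tossing on $\{0,1\}^{\mathbb Z}$ and put $z_t=x_{t+1}^{t+\ell}$. Set

$$w_t=W_{z_t}\big(x_{t-d+1}^t\oplus x_{t+\ell+1}^{t+\ell+d}\big)\ \text{ if }z_t\in\mathcal Z,\qquad w_t=1\ \text{ otherwise}.$$

For a finite interval $J$, let $w_J=\prod_{t\in J}w_t$. The measure $w_JU$ describes the mechanism above, applied at the positions in $J$.

Removing $t=\max J$ does not change the marginal on $(-\infty,t+\ell]$. Indeed, if $z_t$ is active, these coordinates determine all the other factors, and $w_t$ averages to 1 over the next $d$ coordinates. Symmetrically, removing $t=\min J$ does not change the marginal on $[t+1,\infty)$. So the marginal on $[i,j]$ is the same for all $J\supseteq[i,j-\ell-1]$, and these marginals define a stationary law $P$.

**Lemma 4** *Let $m=\ell+2d-1$. Call a position $t$ outer if $t\in[-m,m-\ell]\setminus[-\ell,0]$.*

*(i) $P$ is Markov of order $m$, and*

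$$1-H=2^{-\ell}\sum_{z\in\mathcal Z}D(W_z),\qquad\text{where }D(W)=2^{-d}\sum_yW(y)\log W(y).$$

*(ii) The nonzero $\sigma_i$ are the nonzero singular values of a kernel $\Lambda(u,v)$ with respect to uniform measure, where $u=x_{1-m}^0$ and $v=x_1^m$. It satisfies $0\le\Lambda\le C_d\,w_{[-\ell,0]}$. It equals $w_{[-\ell,0]}$ if $d=1$, or if no outer position carries an active word $z$ with $W_z\not\equiv1$.*

*(iii) If $\sigma_2\le1/2$, then $\sum_j\rho(2^j)\le\sigma_2(2+\log m)$.*

*Proof.* (i) The mechanism consults only the last $m$ symbols. Words of length $\ell+1$ are uniform, since for them $J$ can be taken empty. So each $z$ has frequency $2^{-\ell}$. Each occurrence replaces $d$ fair bits by a block of conditional entropy $d-D(W_z)$, and the chain rule gives the formula.

(ii) Split a large $J$ into $J^-$, $[-\ell,0]$ and $J^+$, from left to right. By the removal rule, the density of the joint law of past and future, relative to the product of its marginals, is

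$$\kappa=\frac{w_{J^-}}{E_U[w_{J^-}\mid x_{-\infty}^0]}\ \ w_{[-\ell,0]}\ \ \frac{w_{J^+}}{E_U[w_{J^+}\mid x_1^\infty]}.$$

In each ratio all factors cancel, except those at the $d-1$ outer positions nearest to $[-\ell,0]$. So $\kappa$ depends only on $(u,v)$, and not on $J$. Each ratio is at most $2^d$, since its denominator averages over $d-1$ bits.

Let $f$ be the density of $P_m$ relative to uniform measure, and take $\Lambda=\kappa\sqrt{f(u)f(v)}$. The values $f(u)$ and $f(v)$ are averages of products of outer factors, so they are bounded in terms of $d$. In the two cases listed, these values and both ratios equal 1.

(iii) Consecutive $m$-blocks form a Markov chain, so $\rho(t)\le\sigma_2^{\lceil t/m\rceil}$. Sum over $t=2^j$. □

### 3.2 The Exact Constants

We prove the lower bounds in Theorem 1(ii) and (iv) together, putting $B=\log M$ and $\beta=0$ in case (ii). Roughly speaking, one prior forbids a sparse random set of words. The other makes a much sparser set of words unusually frequent. The two produce the same repeat statistics, but only the first has an appreciable effect on the entropy.

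Let $\varphi(y)=y\ln y-y+1$, so that $0\le\varphi(y)\le(y-1)^2$ and $\varphi(0)=1$.

**Lemma 5** *For $L\ge2$ and $\eta>0$ there are finitely supported measures $\nu_\pm$ on $[0,\infty)$, with equal moments of orders $0,\ldots,L$, such that*

$$\int(y-1)^2d\nu_\pm=1,\qquad\int\varphi\,d\nu_+\ge1-\eta,\qquad\int\varphi\,d\nu_-\le\eta.$$

*Proof.* Take nodes $y_{-1}=1+1/K$ and $y_j=K^j$ for $0\le j\le L$. Put $\omega_j=\prod_{i\ne j}y_i/(y_i-y_j)$. By Lagrange interpolation, $\nu=\delta_0-\sum_j\omega_j\delta_{y_j}$ annihilates all polynomials of degree at most $L$.

As $K\to\infty$, we have $\omega_{-1}=O(K)$ and $|\omega_j|\sim K^{-2j-j(j-1)/2}$ for $j\ge1$. Hence $\int(y-1)^2d|\nu|\to2$ and $\int_{y>0}\varphi\,d|\nu|\to0$. The positive and negative parts of $\nu$ have the same integral of $(y-1)^2$, which therefore tends to 1. Take $K$ large and divide both parts by this integral. □

*The priors.* Fix a small $\eta>0$ and an integer $L>2/\eta$, and take $\nu_\pm$ from Lemma 5. Choose $N=2^d$ larger than $1/\eta$ and than all their atoms. Then choose an integer $h\ge8d$ with $(1+\eta)(1-d/h)>1+\eta/2$. Constants below may depend on these choices, but not on $n$.

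Let $\ell=\lceil(1+\eta)\log n\rceil$, and let $\mathcal Z$ consist of the $\ell$-words beginning with $1^{h-1}0$. Occurrences start at least $h$ apart, and $\pi=2^{-h}$. Put

$$\lambda=(1-\eta)B\ell^\beta\ln2,\qquad\epsilon=\frac{(N-1)\lambda}{\pi\ell},$$

so that $\epsilon$ has order $\ell^{\beta-1}$. Independently for each $z\in\mathcal Z$, draw $Y_z$ from $\epsilon\nu_\pm$, completed to a probability measure by an atom at 1. Draw an independent uniform $\xi_z\in\{0,1\}^d$. Set $W_z(\xi_z)=Y_z$, and $W_z=(N-Y_z)/(N-1)$ elsewhere. Writing $\mathbb E$ for expectation under either prior, we have for every $y$

$$\mathbb EW_z(y)=1,\qquad\mathbb EW_z(y)^2=1+\frac{\epsilon}{N-1}=1+\frac\lambda{\pi\ell}.\tag{9}$$

*The entropies are separated.* We have

$$N\ln2\cdot D(W_z)=\varphi(Y_z)+(N-1)\,\varphi\Big(1-\frac{Y_z-1}{N-1}\Big),$$

and the last term is at most $(Y_z-1)^2/(N-1)$. Put $\Delta_0=\lambda/(\ell\ln2)=(1-\eta)B\ell^{\beta-1}$. By Lemma 4(i), the mean of $1-H$ lies in $[(1-2\eta)\Delta_0,\Delta_0]$ under the plus prior, and in $[0,2\eta\Delta_0]$ under the minus prior. Its standard deviation is at most $d2^{-\ell/2}=o(\Delta_0)$. We may thus take $\Delta=(1-5\eta)\Delta_0$ in (8).

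*The mixtures are close.* Generate $X_1^n$ using $J=[1,n]$. As in [4], draw in advance a list of noise vectors for each $z$, and use its entries in order. Under either mixture the lists are independent. The law of the first $L$ entries of a list depends only on the first $L$ moments of $Y_z$. So the two mixtures can be coupled to agree unless some word occurs more than $L$ times.

Given the past, any prescribed $\ell$-word has probability at most $\delta=2^{-\ell+d(\ell/h+2)}$, since at most $d(\ell/h+2)$ of its symbols are not fair tosses. For large $n$ we have $\delta\le n^{-1-\eta/2}$. For $s<t$, the equation $z_t=z_s$ prescribes $z_t$ given $x_{-\infty}^t$, even when the two words overlap. Thus overlapping repeats have total probability at most $n\ell\delta$, and $L+1$ disjoint copies of a word have total probability at most $n^{L+1}\delta^L$. Both bounds tend to zero.

*Condition (MC) holds.* By Lemma 4(ii),

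$$\Lambda\le\tilde\Lambda:=w_{[-\ell,0]}\prod_{t\text{ outer}}\big(1+C\,1\{z_t\in\mathcal Z,\ Y_{z_t}\ne1\}\big)\le C'2^{\ell/8}.$$

The factor of $\tilde\Lambda$ at position $t$ is bounded, and depends on the prior only through the variables attached to $z_t$. It equals 1 with prior probability $1-O(\epsilon)$. With $u,u',v,v'$ independent and uniform,

$$1+\sigma_2^4\le S_4\le E\big[\tilde\Lambda(u,v)\tilde\Lambda(u,v')\tilde\Lambda(u',v)\tilde\Lambda(u',v')\big].$$

Consider the words $z_t$ in the four strings $uv,uv',u'v,u'v'$. Two such words at different positions coincide with probability $2^{-\ell}$, because each successive equation involves a new rightmost bit. The event that this happens anywhere contributes $O(\ell^22^{-\ell/2})$ to the expectation. Outside this event, factors at different positions are independent under the prior.

Let $A$ be the length of the common suffix of $u,u'$, and $A'$ that of the common prefix of $v,v'$. At a position $t\in[-\ell,0]$, the four words are distinct unless $-t\le A$ or $t+\ell\le A'$. When they are distinct, the product of their factors has prior mean 1, by (9). At every other position, including the outer ones, this mean is at most $1+C\epsilon$. Since $A$ and $A'$ are independent with geometric tails,

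$$1+\mathbb E\sigma_2^4\le E(1+C\epsilon)^{A+A'+4d}+O(\ell^22^{-\ell/2})=1+O(\epsilon).$$

Therefore $\sigma_2\log m\to0$ in probability. By Lemma 4(iii), (MC) holds with prior probability $1-o(1)$.

*The memory constraint holds.* In case (iv), with probability $1-o(1)$ we have $1-H\le Bm^{\beta-1}$. Now $H_k-kH\le k(1-H)$, and $H_k-kH$ is constant for $k\ge m$. So $H_k-kH\le Bk^\beta$ for all $k$.

In case (ii), $\lambda$ is constant and $e^\lambda<M$. We have $S_2\le\bar S:=E_U\tilde\Lambda^2$. Let $K_\ell$ count the active positions in $[-\ell,0]$. Separating the strings with repeated words as before, and using (9),

$$\mathbb E\bar S\le(1+O(\epsilon))\,E_U\exp\Big(\frac{\lambda K_\ell}{\pi\ell}\Big)+o(1).$$

The right side tends to $e^\lambda$, by the ergodic theorem and bounded convergence. Changing one pair $(Y_z,\xi_z)$ affects only strings containing $z$, so it changes $\bar S$ by at most $C\ell2^{-\ell}2^{\ell/4}$. The Efron-Stein inequality gives $\operatorname{Var}\bar S\le C\ell^22^{-\ell/2}$. Hence $S_2\le M$ with probability $1-o(1)$.

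Now (8) gives the lower bound $(1-o(1))(1-5\eta)(1-\eta)B\ell^{\beta-1}/2$. Letting $\eta\to0$ completes the proof of Theorem 1(ii) and (iv). □

### 3.3 The Polynomial Rate

Let $p<2$ and $\alpha=1/p-1/2$. Every i.i.d. process lies in $\mathcal C_p(M,T)$, so the standard two-point bound for a Bernoulli parameter gives $R_n\ge cn^{-1/2}$. It remains to prove $R_n\ge n^{-\alpha/(2+\alpha)}(\log n)^{-C}$.

Put $q=\ell^{-1-\alpha}2^{-\alpha\ell/2}$, where $\ell$ is the least positive integer for which $100nq\le2^\ell$. Then $\ell=O(\log n)$ and $q\ge c\,\ell^{-1-\alpha}n^{-\alpha/(2+\alpha)}$.

Take $d=1$ and $h=\lceil(4\alpha+3)\log\ell\rceil$. Let $\mathcal Z$ consist of the $\ell$-words $1^h0\,y\,0$ in which $y$ has no run of $h$ ones. Occurrences of these words cannot overlap, and $2^{-h-3}\le\pi\le2^{-h}$. Let the noise bit after $z$ equal 1 with probability $qY_z$, where $Y_z\in[0,1]$.

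*All these processes lie in the class.* By Lemma 4(ii), $\Lambda=\prod_{t=-\ell}^0(1+f_t)$, where

$$f_t=1\{z_t\in\mathcal Z\}\,(1-2qY_{z_t})\,(-1)^{x_t+x_{t+\ell+1}}.$$

Only the positions $-\ell$ and $0$ can be active together. So $\Lambda-1=\sum_tf_t+f_{-\ell}f_0$, and the last kernel has rank one.

Let $\Lambda_0$ be the kernel with all $Y_z=0$. The kernel $1\{z_t\in\mathcal Z\}$ has rank at most $h$, since it factorizes given the length of the run of ones that ends the past part of $y$. So for large $n$, $\Lambda_0-1$ has rank at most $\ell^2$, and $\|\Lambda_0-1\|_2\le3\sqrt{(\ell+1)\pi}$.

Each $f_t$ involves at most $\ell/2+1$ symbols on one of the two sides. So $\Lambda-\Lambda_0$ has rank $O(\ell2^{\ell/2})$, and its entries are at most $8q$ in absolute value. Applying $\|A\|_p\le(\operatorname{rank}A)^\alpha\|A\|_2$ to both pieces gives $\|\Lambda-1\|_p=O(1/\ell)$. Thus $S_p\to1$ and $\sigma_2=O(1/\ell)$, uniformly in $(Y_z)$. By Lemma 4(iii), all the processes lie in $\mathcal C_p(M,T)$ for large $n$.

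*The priors.* We use the following result from [24], the dual form of the classical bound on polynomial approximation of $y\log y$. For each $L\ge1$ there are two probability laws on $[0,1]$, with equal moments up to order $L$, under which the means of $Y\log Y$ differ by at least $c/L^2$, where $c>0$ is absolute. Take $L=2\ell$, and draw the $Y_z$ independently from one law or the other.

By Lemma 4(i), $H=1-\pi+2^{-\ell}\sum_zH_{\rm b}(qY_z)$. Also

$$H_{\rm b}(qy)=-qy\log y+qy\log(e/q)+O(q^2).$$

So the two prior means of $H$ differ by at least $c\pi q/\ell^2$. The standard deviations are at most $2^{-\ell/2}H_{\rm b}(q)$, which is negligible in comparison.

*The mixtures are close.* Use the lists of noise bits again, and put $n_0=\lfloor1/(2q)\rfloor$. The probability of each string of $n_0$ noise bits is a polynomial in $Y_z$. Summed over all strings, the absolute coefficients of $Y_z^j$ total $\binom{n_0}j(2q)^j\le1/j!$. So the two laws of the first $n_0$ entries of a list differ by at most $\sum_{j>L}1/j!\le2^{-L}$. For all lists together, they differ by at most $2^{-\ell}$.

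Given the past, an $\ell$-word has probability at most $2^{1-\ell}$, and occurrences of $z$ are disjoint. Hence a given list is used more than $n_0$ times with probability at most

$$\binom n{n_0+1}2^{(1-\ell)(n_0+1)}\le(4enq2^{-\ell})^{n_0+1}\le2^{-n_0}.$$

Since $2^{\ell-n_0}\to0$, the mixtures are within $o(1)$. Now (8) gives $R_n\ge c\pi q/\ell^2$. As $\pi\ge\ell^{-C}$, this proves Theorem 1(i). □

## 4 Results for Slowly Decaying Correlations

Fix $p>2$. The lower bound in Theorem 1(iii) follows from the next proposition, by comparing its process with fair coin tossing, whose entropy rate is 1.

**Proposition 1** *For every $\eta>0$ there are $M,T$ such that, for every $n$, some process in $\mathcal C_p(M,T)$ has $X_1^n$ exactly uniform and $H\le2/p+\eta$.*

*Proof.* We first construct a process on a larger alphabet, and then write it in binary.

*The noise law.* Let $d$ be large, let $G=\{0,1\}^d$, and write $\hat\mu(c)=\sum_y\mu(y)(-1)^{c\cdot y}$. By Hoeffding's inequality and a union bound, there are $\lceil d^22^{2d/p}\rceil$ points of $G$ whose empirical law has $|\hat\mu(c)|^2\le(4/d)2^{-2d/p}$ for all $c\ne0$. Mix this law with the uniform law, giving the latter weight $1/d$. The resulting $\mu$ satisfies

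$$\min_y\mu(y)\ge\frac{2^{-d}}d,\qquad H(\mu)\le\frac{2d}p+O(\log d),\qquad\epsilon:=\sum_{c\ne0}|\hat\mu(c)|^p\le(4/d)^{p/2}.$$

*The process on the larger alphabet.* Put $\ell=n+1$, and let $\xi:\{0,1\}^\ell\to G$ be a function. Let $Y_t$ be i.i.d. fair bits, and let $N_t$ be i.i.d. with law $\mu$, independent of them. Define $Z_t=(Y_t,V_t)$ by

$$V_t=V_{t-\ell}\oplus\xi(Y_{t-\ell+1}^t)\oplus N_t.$$

This is a Markov chain of order $\ell$ that preserves the uniform law on $\ell$-blocks, and we take that stationary version. Its entropy rate is $1+H(\mu)$. Since $\ell$-blocks are uniform, $\Pr(Z_0=z\mid Z_1^\infty)\ge2^{-d-1}/d$ for every $z$.

For $0\le g\le\ell$, let $\Gamma_g$ be conditional expectation from $L^2(Z_{g+1}^{g+\ell})$ to $L^2(Z_{1-\ell}^0)$. Expand in characters of the $V$ coordinates, indexed by $\ell$-periodic sequences $c=(c_t)$ in $G$. The recursion shows that $\Gamma_g$ is the orthogonal direct sum over $c$ of the operators $\big(\prod_{t=1}^{g+\ell}\hat\mu(c_t)\big)A_c$, where $A_c$ has kernel

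$$A_c(u,v)=E\Big[\prod_{t=1}^{g+\ell}(-1)^{c_t\cdot\xi(Y_{t-\ell+1}^t)}\ \Big|\ Y_{1-\ell}^0=u,\ Y_{g+1}^{g+\ell}=v\Big].$$

The term $c=0$ is the projection $\Pi$ on the constants. For $c\ne0$, define the *depth*

$$D(c)=\max\{\min(t,\,g+\ell-t):1\le t\le g+\ell,\ c_t\ne0\}.$$

Then $g/2\le D(c)\le\ell$. For the lower bound, take $1\le t\le\ell$ with $c_t\ne0$. If $t>g$, use $t$ itself. Otherwise use $t$ or $t+\ell$.

Choose $\xi$ uniformly at random. Expand $\|A_c\|_4^4$ over four strings as in Section 3.2, filling their four gaps independently. Let $t$ attain $D(c)$. The expectation over $\xi$ vanishes unless the $\ell$-word ending at $t$ in the first string coincides with another word in the product.

For each of the three other words at position $t$, this has probability at most $2^{-D(c)}$, because at least $D(c)$ of the compared bits are independent. For each word at another position, it has probability $2^{-\ell}$. Hence

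$$\mathbb E\|A_c\|_4^4\le3\cdot2^{-D(c)}+8\ell2^{-\ell}\le C2^{-D(c)/2}.$$

Put $\zeta=\min\{1,p/2-1\}$. Since $\|A_c\|_2\le1$, Hölder's inequality gives $\|A_c\|_p^p\le\|A_c\|_4^{4\zeta}$. Sequences of depth at most $D$ are supported on a fixed set of at most $2D+1$ indices in $[1,g+\ell]$. So their weights $\prod_t|\hat\mu(c_t)|^p$ sum to at most $(1+\epsilon)^{2D+1}$. For $d$ so large that $(1+\epsilon)^2\le2^{\zeta/4}$, we obtain

$$\mathbb E\|\Gamma_g-\Pi\|_p^p\le C\sum_{D\ge g/2}(1+\epsilon)^{2D+1}2^{-\zeta D/2}\le C_p2^{-\zeta g/8}.$$

We can therefore fix $\xi$ with $\sum_{g=0}^{\ell}2^{\zeta g/16}\|\Gamma_g-\Pi\|_p^p\le C_p'$. The term $g=0$ bounds $S_p(Z)$, and the sum gives geometric decay of $\rho_Z(t)$ for $t\le\ell$. For larger $t$ we have $\rho_Z(t)\le2^{-\lceil t/\ell\rceil}$, since $\sigma_2(Z)\le\epsilon^{1/p}\le1/2$. Thus $S_p(Z)$ and $\sum_j\rho_Z(2^j)$ are bounded independently of $n$.

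*The binary process.* Write each $Z_t$ as $d+1$ bits, followed with probability $1/2$ by an independent fair filler bit. The position within the current symbol is a finite irreducible aperiodic Markov chain $\Theta$, independent of $Z$. Take $\Theta$ stationary, with $Z_0$ current at time 0. The output $X$ is then stationary. The word $X_1^n$ is uniform because $Z_0^n$ is, and

$$H\le\frac{H(\mu)+3}{d+1}\le\frac2p+\eta$$

for large $d$. Fix such a $d$. It remains to bound $S_p(X)$ and verify (MC).

The past of $X$ is a function of $\Theta_{-\infty}^0$, $Z_{-\infty}^0$ and the past fillers. Its future is a function of $\Theta_0^\infty$, $Z_0^\infty$ and the future fillers. So $\Gamma_X$ is a compression of the tensor product of a contraction of rank $d+2$ with the operator

$$f(Z_0^\infty)\longmapsto\sum_z1\{Z_0=z\}\,\Gamma_Z[f(z,\cdot)].$$

By the lower bound on $\Pr(Z_0=z\mid Z_1^\infty)$, each map $f\mapsto f(z,\cdot)$ has norm at most $(d2^{d+1})^{1/2}$. Hence $S_p(X)\le C_{d,p}S_p(Z)$.

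Finally, let $f$ and $f'$ be unit-variance functions of $X_{-\infty}^0$ and $X_t^\infty$, with $t\ge d+2$. Condition on $\Theta$ and the fillers. The mean conditional covariance is at most $\rho_Z(\lfloor t/(d+2)\rfloor)$. Since $Z$ is stationary, the conditional means of $f$ and $f'$ depend only on the conditioning variables up to time 0 and from time $t$ on, respectively. Therefore

$$\rho_X(t)\le\rho_Z(\lfloor t/(d+2)\rfloor)+\rho_\Theta(t).$$

As $\rho_\Theta$ decays geometrically, (MC) holds with a bound independent of $n$. □

## 5 Concluding Remarks

Under (MC), the accuracy with which the entropy of a spike train can be estimated is governed by the decay of its canonical correlations. If only $S_2$, or the total predictive information, is bounded, then the slow convergence observed in [7] is unavoidable in the worst case. On these classes no method, whether based on match lengths, context trees or anything else, improves asymptotically on the corrected plug-in (1). If $S_p$ is bounded for some $p<2$, then long memory can be learned at a polynomial rate without giving up universal consistency.

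Several questions remain. The bounds in Theorem 1(i) differ by logarithmic factors when $p\ge2/5$. For $p>2$ we have identified the limiting error only as $M,T\to\infty$. The sharp constants are attained with knowledge of the class. Finally, $H_n^*$ shows what is statistically possible, but it is far too expensive to apply to recordings, and we do not know for which subclasses its rates can be attained efficiently.
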